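# The Asymptotic VC Dimension of First Order Horn Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the VC dimension of first order Horn expressions, including its leading constant, over every fixed finite signature for which it is unbounded. For expressions with $c$ clauses, each having at most $l$ literals and $t$ distinct terms, the best bounds were $\Omega(cl+ct)$ and $O(cl\log t+ct\log t)$. We show that the dimension is $c(\Lambda-\log c+o(\Lambda))$ for an explicit function $\Lambda(t,l)$ and all $c\le 2^\Lambda$, in learning from interpretations as well as in learning from entailment. In the setting of the earlier bounds this gives $\Theta(ct\log t+cl\log(2t^a/l))$, where $a$ is the largest predicate arity. We also treat expressions that are range restricted and constrained, and find that for this subclass the two models can differ by a logarithmic factor.

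**Keywords:** Inductive Logic Programming, Horn Expressions, VC-Dimension, Sample Complexity, Query Learning

## 1. Introduction

The Vapnik-Chervonenkis (VC) dimension of a concept class determines how many examples are needed to learn it in the PAC model. It also bounds from below the number of queries needed to identify a concept. For a finite class it is at most the logarithm of the number of concepts, so it is natural to ask how much of the description length of a logic program has to be paid for in examples.

Early lower bounds for first order Horn expressions were given by Arimura (1997) and by Khardon (1999), whose construction lets the signature grow with the clauses. Arias and Khardon (2006) fixed the signature and identified three parameters that govern learnability: the number $c$ of clauses, the number $l$ of literals per clause, and the number $t$ of distinct terms and subterms per clause. They proved an upper bound of $O(cl\log t+ct\log t)$. They also proved a lower bound of $\Omega(cl+ct)$, using nine function symbols, four predicates and $t+\log c$ terms per clause, for $l\le t^a$, where $a$ is the predicate arity. Their lower bound holds in learning from interpretations and in learning from entailment, even for clauses that are range restricted and constrained.

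To our knowledge the factor $\log t$ between these bounds has not been reduced. Later work addresses related classes. Ten Cate et al. (2022) shatter a linear number of examples with path-shaped conjunctive queries, and Tiwari et al. (2026) study particular templates of ground clauses. The closest analogue of our result is for automata: Ishigami and Tani (1993) showed that deterministic automata with $n$ states and $k\geq 2$ letters have dimension $(k-1+o(1))n\log n$.

This paper closes the gap and finds the leading constant. Suppose that the largest function arity is $b\ge2$ and that $p$ predicates have the largest predicate arity $a$. In both models, as $t\to\infty$, the VC dimension is asymptotic to

$$c\left((b-1)\,t\log t+\log\sum_{i\le l}\binom{pt^a}{i}-\log c\right).$$

This holds uniformly for all $l$, and for all $c$ such that $\log c$ is at most a fixed fraction, less than one, of the sum of the first two terms. One function symbol and one predicate suffice. Each of the earlier bounds has the right order for some parameters, but neither does in general. For instance, when $a=2$, $l\approx t^2/\log t$ and $c\le2^t$, the dimension has order $cl\log\log t$.

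We give corresponding formulas for function free signatures and for signatures with unary function symbols. In each case the dimension is asymptotic to the logarithm of the number of concepts.

For $b\ge2$ we also treat range restricted and constrained clauses. The same formula holds for them in learning from interpretations. In learning from entailment our construction needs three literals and gives up one of the $c$ clauses. Some restriction of this kind is necessary: for a single clause of two literals, the dimension can be of order $t\log t$ in the first model and $O(t)$ in the second.

Section 2 fixes notation and Section 3 counts expressions. Section 4 introduces the codes from which all our lower bounds are derived. Section 5 handles function arity at least two, Section 6 handles the other signatures, and Section 7 lists what remains open.

## 2. Preliminaries

We fix a finite signature without equality. Its largest predicate arity is $a$, and $p$ predicates have this arity. One of them is called $P$, and a second one, if it exists, is called $P'$. The largest function arity is $b$, and $k$ function symbols have this arity. We put $b=0$ if there are no function symbols other than constants.

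If $a=0$, or if $a=1$ and $b=0$, there are finitely many inequivalent sentences and the VC dimension is bounded. We exclude these signatures from now on. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

A *Horn clause* is a universally quantified formula $B\to A$. Its *antecedent* $B$ is a finite set of atoms, read as a conjunction, and its *consequent* $A$ is an atom or $\bot$. When $A=\bot$ it is a *goal clause*. The terms of a formula always include all subterms. A clause is *range restricted* if all terms of $A$ are terms of $B$, and *constrained* if the converse holds.

The class $\mathcal H^{\le c,t,l}$ consists of the conjunctions of at most $c$ Horn clauses, each with at most $t$ distinct terms and at most $l$ literals. Equivalent expressions are identified. The subclass $\mathcal R^{\le c,t,l}$ allows only clauses that are both range restricted and constrained.

In *learning from interpretations*, examples are interpretations, and we say that an expression *flags* those that falsify it. In *learning from entailment*, examples are Horn clauses, and an expression *flags* those that it entails. A class *shatters* a set of examples if each subset is exactly the part flagged by some expression in the class. The largest size of a shattered set is denoted by $VCDim$.

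For a finite set $D$ of atoms, define an interpretation $I_D$ as follows. Its objects are the terms of $D$ and one more object $*$. A function symbol returns the term it builds from its arguments if that is a term of $D$, and returns $*$ otherwise. The true atoms are those of $D$. We say that $B$ *maps into* $D$ if $B\theta\subseteq D$ for some substitution $\theta$.

**LEMMA 1.** *An antecedent $B$ is satisfied by some assignment in $I_D$ iff it maps into $D$. For a set $H$ of goal clauses, the following are equivalent: $H$ flags $I_D$; $H$ flags $D\to\bot$; some antecedent of $H$ maps into $D$.*

*Proof.* The value $*$ propagates through functions and occurs in no true atom. Hence a satisfying assignment is the same as a substitution with $B\theta\subseteq D$. Such a substitution shows that $B\to\bot$ entails $D\to\bot$. If no antecedent has one, then $I_D$ satisfies $H$ and falsifies $D\to\bot$. □

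Let $\mathrm{Ent}$ denote entropy, with $\mathrm{Ent}(\lambda)$ the binary entropy function. For real $n>0$ and $l\ge0$ put

$$\eta(n,l)=n\,\mathrm{Ent}\big(\min(l/n,1/2)\big).$$

This function is nondecreasing in both arguments, concave in $l$, and satisfies $\eta(\lambda n,\lambda l)=\lambda\eta(n,l)$. Thus changing its arguments by factors $1+o(1)$ changes its value by a factor $1+o(1)$. We use the standard estimates

$$l\log(n/l)\le\eta(n,l)\le l\log(en/l)\qquad(0<l\le n/2)\tag{1}$$

and, for integers,

$$\sum_{i\le l}\binom ni\le2^{\eta(n,l)},\qquad\qquad \binom nl\ge\frac{2^{\eta(n,l)}}{n+1}\quad\text{if } l\le n/2.\tag{2}$$

By concavity and (1), decreasing $l$ by at most 2 decreases $\eta(n,l)$ by $O(\log n)$.

## 3. Counting first order Horn expressions

We first define the quantity $\Lambda$, which will turn out to be the number of bits in one clause. One family of signatures needs an auxiliary function.

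*Definition 1.* Suppose $a=b=1$ and $k\ge2$. A *type* is a pair $(F,Q)\ne(\emptyset,\emptyset)$, where $F$ is a set of unary function symbols and $Q$ is a set of unary predicates. For $\lambda\ge0$, let $\gamma(\lambda)$ be the largest entropy of a distribution on types with $\mathbb E|F|=1$ and $\mathbb E|Q|\le\lambda$.

The function $\gamma$ is nondecreasing, has $\gamma(0)=\log k$, and is constant for $\lambda\ge p$. It is concave because entropy is, and upper semicontinuous by compactness. It is therefore uniformly continuous.

*Definition 2.* Let

$$\Lambda=\Lambda(t,l)=\begin{cases}(b-1)\,t\log t+\eta(pt^a,l)&\text{if } b\ge2,\\ t\log k+\eta(pt^a,l)&\text{if } b=1,\text{ and } a\ge2\text{ or }k=1,\\ t\,\gamma(l/t)&\text{if } a=b=1\text{ and }k\ge2,\\ \eta\big(p\min(t,l)^a,\,l\big)&\text{if } b=0.\end{cases}$$

Asymptotic statements refer to $t\to\infty$ when $b\ge2$, and to $\min(t,l)\to\infty$ when $b\le1$. They are uniform in $c$ and in the relative sizes of $t$ and $l$. Implicit constants may depend on the signature. When a number $\varepsilon>0$ has been fixed they may also depend on it, except in the notation $O(\varepsilon)$.

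For $b\ge1$ we have $\log t=o(\Lambda)$. This is immediate unless $b=k=1$, and in that case (1) gives $\Lambda\ge\frac12\min(l,\sqrt t)\log t$. For $b=0$, (1) similarly gives $\log\min(t,l)=o(\Lambda)$.

Let $N=N(t,l)$ be the number of inequivalent Horn clauses with at most $t$ terms and $l$ literals. Let $\mathrm{At}(s)=(p+o(1))s^a$ be the number of atoms over $s$ given terms. By (2), the number of clauses with at most $l$ literals over these terms is at most

$$2^{\eta(\mathrm{At}(s),\,l)}\,(\mathrm{At}(s)+1).\tag{3}$$

The next lemma refines the term tables of Arias and Khardon (2006). The saving comes from the fact that the order of the rows carries no information.

**LEMMA 2.** *If $b\ge1$, then $\log N\le(b-1)t\log t+O(t)+\eta(\mathrm{At}(t),l)$. In particular, $\log N\le(1+o(1))\Lambda$ when $b\ge2$.*

*Proof.* Let $\varphi$ be the number of function symbols, including constants. Rename the variables of a clause as $x_1,\dots,x_v$. Number its other $n$ terms $v+1,\dots,v+n$ in any order, and record for each its outer symbol and the numbers of its arguments.

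For given $v$ and $n$ there are at most $(\varphi t^b)^n$ such tables. A table determines the numbered terms, by induction on depth, so every set of terms accounts for $n!$ tables. The number of sets of terms is therefore at most

$$\sum_{v,n\le t}\frac{(\varphi t^b)^n}{n!}\le(t+1)^2\frac{(\varphi t^b)^t}{t!}\le(t+1)^2(e\varphi t^{b-1})^t.$$

Now multiply by (3) with $s=t$. □

**LEMMA 3.** *If $\log N\le(1+o(1))\Lambda$ and $1\le c\le2^\Lambda$, then in both models*

$$VCDim(\mathcal H^{\le c,t,l})\le\log|\mathcal H^{\le c,t,l}|\le c(\Lambda-\log c+o(\Lambda)).$$

*Proof.* With $N'=\max(N,\lceil2^\Lambda\rceil)$, the class has at most $\sum_{i\le c}\binom{N'}i\le(eN'/c)^c$ members. □

## 4. Relating codes to the VC dimension

To match Lemma 3, we store a binary word in each clause and design examples that read its bits. Arias and Khardon (2006) tell their $c$ clauses apart by adding an identifying term to each. We use a prefix of the stored word for this purpose, which costs about $\log c$ bits.

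*Definition 3.* Given integers $d_1,\dots,d_R\ge0$, a *word* is a tuple $w=(w_1,\dots,w_R)$ of *fields* $w_i\in\{0,1\}^{d_i}$. The *length* is $L=\sum_i d_i$ and the *width* is $\Delta=\max_i d_i$. A *probe* is a triple $(\alpha,i,j)$, where $\alpha$ gives values to the first $h$ fields for some $0\le h<i\le R$, and $j\in[d_i]$. A word *passes* the probe if it begins with $\alpha$ and bit $j$ of $w_i$ is 1.

*Definition 4.* A *code* consists of a clause $C_w$ for each word, an example for each probe, and a set $H_0$ of auxiliary clauses, with the following property. For every set $W$ of words, the expression $H_0\cup\{C_w\mid w\in W\}$ flags the example of a probe iff some $w\in W$ passes that probe. All clauses in these expressions must have at most $t$ terms and $l$ literals. Unless stated otherwise, $H_0$ is empty.

**LEMMA 4.** *Given a code of length $L$ and width $\Delta$, the expressions $H_0\cup\{C_w\mid w\in W\}$ with $|W|\le c$ shatter at least $c(L-\log c-\Delta)$ of its examples.*

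*Proof.* We may assume that the bound is positive. Take the least $h\ge0$ with $d_1+\dots+d_h\ge\log c$. This sum is at most $\log c+\Delta$. Choose $c$ distinct prefixes $\alpha$ of $h$ fields, and consider all probes $(\alpha,i,j)$ with these prefixes. There are at least $c(L-\log c-\Delta)$ of them.

Given a subset $S$ of these probes, extend each $\alpha$ to the word in which bit $j$ of field $i>h$ is 1 iff $(\alpha,i,j)\in S$. The resulting $c$ words pass exactly the probes in $S$. □

Next we store bits in a choice of literals. The sparse case of the following proof is the block construction that Littlestone (1988) used for short monotone disjunctions. The dense case allows several alternatives per probe, and this recovers the full entropy.

**LEMMA 5.** *For every $\varepsilon>0$ there is a constant $K$ with the following property. For every set $X$ of $n\geq1$ elements and every integer $l\ge0$, there is a system of words of length at least $(1-\varepsilon)\eta(n,l)-K$ and width at most $\log n+K$, with sets $X(w)\subseteq X$ of size at most $l$. Each probe has a list of at most $K$ sets $Y\subseteq X$ such that $w$ passes the probe iff $X(w)\subseteq Y$ for some $Y$ in the list.*

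*Proof.* For $l=0$ use no fields. Otherwise let $\lambda=\min(l/n,1/2)$. Each field receives its own block of elements of $X$. Its values name distinct subsets of the block, all of the same size, and $X(w)$ is the union of the named subsets. Let $\lambda_0$ be a sufficiently small constant depending on $\varepsilon$.

If $\lambda\le\lambda_0$, use $l$ blocks of size $2^d$, where $d=\lfloor\log(n/l)\rfloor$, and name their singletons. By (1), $ld\ge(1-\varepsilon)\eta(n,l)$.

If $\lambda>\lambda_0$, use $\lfloor n/m\rfloor$ blocks of a constant size $m$. In each block name $2^d$ subsets of size $\lfloor\lambda m\rfloor$, where $d=\lfloor\log\binom m{\lfloor\lambda m\rfloor}\rfloor$. By (2), we can choose $m$ so that $d\ge(1-\varepsilon)m\,\mathrm{Ent}(\lambda)$ for all $\lambda\in[\lambda_0,1/2]$. The length is then at least $(1-\varepsilon)\eta(n,l)-m$, and $|X(w)|\le\lambda n\le l$. Put $K=2^m$.

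For a probe $(\alpha,i,j)$, define $Y$ block by block. On a block fixed by $\alpha$, take the subset named by $\alpha$. On any other block except block $i$, take everything. On block $i$, in the first case, take all elements whose name has bit $j$ equal to 1. In the second case, make one set $Y$ for each subset with such a name. Inclusion between named subsets of a block forces equality, so the list has the required property. □

*Example 1.* Take two blocks $\{u_{00},u_{01},u_{10},u_{11}\}$ and $\{v_{00},v_{01},v_{10},v_{11}\}$. The word $(01,10)$ is stored as $\{u_{01},v_{10}\}$. The probe $(01,2,1)$ has the single set $Y=\{u_{01},v_{10},v_{11}\}$.

## 5. The VC dimension for function arity at least two

Throughout this section $b\ge2$, and $f$ is a function symbol of arity $b$. Statements about $\mathcal R^{\le c,t,l}$ will assume $a\ge2$ or $p\ge2$. Without this assumption, every range restricted and constrained clause that contains a term is a tautology.

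### 5.1. Learning from interpretations

We store bits in the way a term reuses its subterms. As in Arias and Khardon (2006), the interpretations send unwanted terms to a special object $*$.

**LEMMA 6.** *For every $\varepsilon>0$, all large $t$ and all $l\ge1$, there is a code of goal clauses with length at least $(1-\varepsilon)\Lambda$ and width $O(\log t)$, whose examples are interpretations with $O(t)$ objects. If $l\ge2$, and $a\ge2$ or $p\ge2$, the clauses can instead be taken range restricted and constrained.*

*Proof.* Let $n=t-1$. For $i\in[n]$, field $i$ has $\lfloor(b-1)\log i\rfloor$ bits, and its values name distinct tuples $(j_2,\dots,j_b)\in\{0,\dots,i-1\}^{b-1}$. A word thus defines $t$ terms

$$s_0=x,\qquad s_i=f(s_{i-1},s_{j_2},\dots,s_{j_b}).$$

These fields hold at least $(b-1)\log n!-n=(b-1)t\log t-O(t)$ bits.

Let $X$ be the set of formal atoms $Q(i_1,\dots,i_a)$, where $Q$ has arity $a$ and the indices lie in $[n-1]$. Append the fields given by Lemma 5 for $X$ and $\max(l-2,0)$. Since $|X|=p(t-2)^a$, the total length is at least $(1-\varepsilon-o(1))\Lambda$, which suffices after rescaling $\varepsilon$. Define

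$$B_w=\{P(s_n,\dots,s_n)\}\cup\{Q(s_{i_1},\dots,s_{i_a})\mid Q(i_1,\dots,i_a)\in X(w)\}.$$

Let $C_w$ be $B_w\to\bot$. For the second assertion, replace $\bot$ by $P(s_n,s_0,\dots,s_0)$ if $a\ge2$, and by $P'(s_n)$ if $a=1$. Both sides then contain $s_n$, and $s_n$ contains every term of the clause.

A *box* $(J_1,\dots,J_n,Y)$ specifies a set $J_i\subseteq\{0,\dots,i-1\}^{b-1}$ for each $i$, and a set $Y\subseteq X$. A word lies in the box if its $i$th tuple belongs to $J_i$ for all $i$, and $X(w)\subseteq Y$. The words passing a probe form a union of at most $K$ boxes. Indeed, one box suffices if the tested bit is in the first $n$ fields, and otherwise Lemma 5 applies.

The interpretation for the probe has the object $*$ and, for each of its boxes $\nu$, the objects $(\nu,0),\dots,(\nu,n)$. Put

$$f\big((\nu,i-1),(\nu,j_2),\dots,(\nu,j_b)\big)=(\nu,i)\quad\text{if }(j_2,\dots,j_b)\in J_i^\nu.$$

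All other function values are $*$. The true atoms are those of $Y^\nu\cup\{P(n,\dots,n)\}$, for each $\nu$, with each index $i$ read as $(\nu,i)$. There are at most $Kt+1$ objects.

Suppose an assignment satisfies $B_w$. Then $s_n$ does not evaluate to $*$. Whenever $f$ returns an object other than $*$, it keeps the box of its first argument and increases the index by one. Hence $x$ has a value $(\nu,0)$ and each $s_i$ has the value $(\nu,i)$. It follows that $w$ lies in box $\nu$.

Conversely, suppose $w$ lies in box $\nu$, and assign $(\nu,0)$ to $x$. By induction each $s_i$ evaluates to $(\nu,i)$. So $B_w$ is true, and each of the possible consequents is false. Thus the interpretation falsifies $C_w$ iff $w$ passes the probe. □

*Example 2.* For $b=2$ we have $s_1=f(x,x)$, and one bit decides whether $s_2$ is $f(s_1,s_0)$ or $f(s_1,s_1)$. Omitting the box, an interpretation reads this bit by setting $f(1,0)=*$ and $f(1,1)=2$. It ignores the bit by setting $f(1,0)=f(1,1)=2$.

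Lemmas 2 and 3 give the upper bound in the next theorem. Lemmas 4 and 6, with $\varepsilon$ arbitrarily small, give the lower bound.

**THEOREM 7.** *Let $b\ge2$ and $1\le c\le2^\Lambda$. In learning from interpretations,*

$$VCDim(\mathcal H^{\le c,t,l})=c(\Lambda-\log c+o(\Lambda)).$$

*The same holds for $\mathcal R^{\le c,t,l}$ if $l\ge2$, and $a\ge2$ or $p\ge2$.*

### 5.2. Learning from entailment

The interpretations above ignore a field by giving different terms the same value. A clause used as an example cannot do this. We therefore store bits in the positions at which a variable occurs. A substitution can then ignore a field by merging its variable with a filler variable.

Different variables must occupy disjoint positions. The next lemma lets us store any value whichever positions are already taken. The idea comes from coding for write-once memories (Rivest and Shamir, 1982).

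**LEMMA 8.** *Fix $r\ge2$. For large $m$ and $M=(r+1)m$, there are an integer $d=(r-1)\log m-O_r(1)$ and a map $\chi$ from the $r$-subsets of $[M]$ to $\{0,1\}^d$ such that every $m$-subset of $[M]$ contains $r$-subsets of all $2^d$ colors.*

*Proof.* Let $2^d$ be the largest power of two not exceeding $\binom mr/(2M)$, and color independently and uniformly at random. A given $m$-set misses a given color with probability at most $\exp(-\binom mr2^{-d})\le e^{-2M}$. There are at most $2^M$ sets and $2^M$ colors, and $4^Me^{-2M}<1$. □

**LEMMA 9.** *For every $\varepsilon>0$, all large $t$ and all $l\ge1$, there is a code of goal clauses with length at least $(1-\varepsilon)\Lambda$ and width $O(\log t)$, whose examples are clauses with $t^{O(1)}$ terms. If $l\ge3$, and $a\ge2$ or $p\ge2$, there is a code with the same bounds and one auxiliary clause in which all clauses and examples are range restricted and constrained.*

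*Proof.* Fix $r\ge2$ with $(b-1)/(r+2)\le\varepsilon/2$ and $(r-1)/(r+2)\ge1-\varepsilon$. Put

$$n=\lfloor(1-\varepsilon)t\rfloor,\qquad m=\lfloor(b-1)n/(r+2)\rfloor.$$

*The terms.* Let $s_0=x$ and $s_i=f(s_{i-1},\square,\dots,\square)$ for $i\in[n]$. The $(b-1)n$ *slots* $\square$ will be filled with variables. We call $s_1,\dots,s_n$ the *spine terms*. Reserve one *anchor* slot for each $v\in[m]$, and $M=(r+1)m$ further *data* slots, to which we apply Lemma 8.

A *placement* on $V\subseteq[m]$ is a family $(U_v)_{v\in V}$ of disjoint $r$-sets of data slots. For each $v\in V$ it puts a variable $y_v$ in the anchor of $v$ and in the slots of $U_v$. It puts $x$ in every other slot. Let $U$ be a placement on $[m]$ and $U'$ a placement on $V$. Then

$$\text{the term $s_n$ of $U'$ is an instance of the term $s_n$ of $U$}\iff U_v=U'_v\text{ for all }v\in V.\tag{4}$$

For the forward direction, the anchors force $y_v\mapsto y_v$ for $v\in V$. So $U_v\subseteq U'_v$, and these sets have equal size. For the converse, send $y_v$ to $x$ for each $v\notin V$. When the conditions in (4) hold, we say that $U$ *extends* $U'$.

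*The words.* The first $m$ fields have $d$ bits each. Given $w$, define $U_1(w),\dots,U_m(w)$ in turn: $U_v(w)$ is the first $r$-set, in a fixed order, that has color $w_v$ and avoids the earlier sets. It exists because at least $m$ data slots are always free. For each $h\le m$, the first $h$ fields and the first $h$ sets determine each other. These fields hold $md\ge(1-O(\varepsilon))(b-1)t\log t$ bits.

If $a\ge2$, let $X$ be the set of $pn^a$ formal atoms of arity $a$ with indices in $[n]$, and append the fields of Lemma 5 for $X$ and $\max(l-2,0)$. If $a=1$, take $X$ empty and append nothing, since then $\eta(pt,l)\le pt=o(\Lambda)$. In either case the length is at least $(1-O(\varepsilon))\Lambda$, which suffices after rescaling $\varepsilon$.

Every probe has a nonempty list of pairs $(U^\nu,Y^\nu)$, for $\nu\in[q]$ with $q\le\max(M^r,K)$, such that

$$w\text{ passes the probe}\iff\text{for some $\nu$, $U(w)$ extends $U^\nu$ and }X(w)\subseteq Y^\nu.\tag{5}$$

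To construct the list, let the probe be $(\alpha,i,j)$, with a prefix of $h$ fields. If $i\le m$, list the placements on $[h]\cup\{i\}$ whose first $h$ sets are those determined by $\alpha$ and for which bit $j$ of $\chi(U_i)$ is 1. Pair each with $Y=X$. If $i>m$, take the placement on $[\min(h,m)]$ determined by $\alpha$, and pair it with each set supplied by Lemma 5.

*The goal clauses.* Write $\langle z,z'\rangle=f(z,z',\dots,z')$, and define the atom

$$G(z,z')=\begin{cases}P(z',\langle z,z'\rangle,\dots,\langle z,z'\rangle)&\text{if }a\ge2,\\P(\langle z,z'\rangle)&\text{if }a=1.\end{cases}$$

Form the spine terms of $U(w)$, and let $z$ be a new variable. Let $B_w$ consist of $G(z,s_n)$ and the atoms of $X(w)$, with each index $i$ read as $s_i$. It has $n+m+3\le t$ terms.

For a probe, form the spine terms $s_i^\nu$ of each $U^\nu$, using disjoint sets of variables for different $\nu$. These terms are pairwise distinct. Let $g_0$ be a new variable and let $g_\nu=\langle g_{\nu-1},s_n^\nu\rangle$. For each $\nu\in[q]$, the set $D$ contains the *guard* $G(g_{\nu-1},s_n^\nu)$ and the atoms of $Y^\nu$, with $i$ read as $s_i^\nu$. It has $O(qt)=t^{O(1)}$ terms.

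Every instance of $G(z,z')$ in $D$ is a guard. For $a=1$ there are no other atoms. For $a\ge2$, all arguments of the other atoms are spine terms. But the images of $z'$ and $\langle z,z'\rangle$ cannot both be spine terms, because the second argument of a spine term is a variable.

Consequently, if $B_w\theta\subseteq D$, then $s_n\theta=s_n^\nu$ for some $\nu$. Comparing first arguments gives $s_i\theta=s_i^\nu$ for all $i$. So $U(w)$ extends $U^\nu$ by (4), and $X(w)\subseteq Y^\nu$. Conversely, under these two conditions the substitution from (4), together with $z\mapsto g_{\nu-1}$, maps $B_w$ into $D$. By (5),

$$B_w\text{ maps into }D\iff w\text{ passes the probe}.\tag{6}$$

By Lemma 1, the clauses $B_w\to\bot$ and the examples $D\to\bot$ form a code.

*The restricted clauses.* Let $T(z)$ denote $P(z,\dots,z)$ if $a\ge2$, and $P'(z)$ if $a=1$. Take

$$C_w:\ B_w\to T(\langle z,s_n\rangle),\qquad\qquad C_0:\ G(z,z')\wedge T(z)\to T(\langle z,z'\rangle),$$

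with $H_0=\{C_0\}$ and the examples $D\to T(g_q)$. All of these are range restricted and constrained.

Suppose some $w\in W$ passes the probe. Then $C_w$ derives some $T(g_\nu)$ from $D$. Using the guards, $C_0$ then derives $T(g_{\nu+1}),\dots,T(g_q)$, so the example is entailed.

Suppose no $w\in W$ passes. By (6) and Lemma 1, $I_D$ satisfies $C_w$ for all $w\in W$. None of $T(g_0),\dots,T(g_q)$ belongs to $D$. For $a=1$ this is because $P'$ does not occur in $D$. For $a\ge2$, each atom of $D$ has a spine term as its first argument, and no $g_\nu$ is a spine term. Since only guards are instances of $G(z,z')$, the antecedent of $C_0$ does not map into $D$. Hence $I_D$ satisfies $C_0$ too, and it falsifies the example. □

*Example 3.* Let $m=r=2$, and list the anchors before the data slots. The filling $(y_1,y_2\mid y_2,y_1,x,y_1,y_2,x)$ has the instance $(x,y_2\mid y_2,x,x,x,y_2,x)$. This instance checks that $U_2=\{1,5\}$ and puts no further condition on $U_1$.

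Lemmas 2, 3, 4 and 9 now yield the counterpart of Theorem 7.

**THEOREM 10.** *Let $b\ge2$ and $1\le c\le2^\Lambda$. In learning from entailment,*

$$VCDim(\mathcal H^{\le c,t,l})=c(\Lambda-\log c+o(\Lambda)).$$

*If $l\ge3$, and $a\ge2$ or $p\ge2$, then $VCDim(\mathcal R^{\le c,t,l})\ge(c-1)(\Lambda-\log c-o(\Lambda))$.*

When $c\le2^t$ we have $\log c=o(\Lambda)$. Together with (1), this gives the order of the dimension in the range considered by Arias and Khardon (2006).

**COROLLARY 11.** *Let $b\ge2$, $c\le2^t$ and $l\le t^a$. In both models,*

$$VCDim(\mathcal H^{\le c,t,l})=\Theta\big(ct\log t+cl\log(2t^a/l)\big).$$

*If $a\ge2$ or $p\ge2$, this also holds for $\mathcal R^{\le c,t,l}$, in learning from interpretations when $l\ge2$, and in learning from entailment when $c\ge2$ and $l\ge3$.*

### 5.3. Separating the two models

The conditions $c\ge2$ and $l\ge3$ cannot both be dropped. The proof adapts the use of small spanning sets for intersection-closed classes (Helmbold et al., 1990).

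**PROPOSITION 12.** *Consider the signature with one binary function symbol $f$ and two unary predicates $P,P'$. The VC dimension of $\mathcal R^{\le1,t,2}$ is $(1+o(1))t\log t$ in learning from interpretations, and $O(t)$ in learning from entailment.*

*Proof.* The first claim is a case of Theorem 7.

An expression in the class is valid, unsatisfiable, or of the form $P(\tau)\to P'(\tau)$ up to exchanging the predicates. This clause entails a nontautological Horn clause $D\to A$ iff $A=P'(\sigma)$ for an instance $\sigma$ of $\tau$ with $P(\sigma)\in D$. For necessity, note that making all such atoms $P'(\sigma)$ true in $I_D$ gives a model of the clause.

Take a shattered set of size at least two. It contains no tautology. Since each singleton can be flagged, each example has the form just described, up to exchanging the predicates. By symmetry, at least half of the examples have consequents $P'(\sigma_1),\dots,P'(\sigma_d)$. Every nonempty proper subset $S\subset[d]$ then equals $\{i\mid\sigma_i\text{ is an instance of }\tau\}$ for some $\tau$ with at most $t$ subterms. We count the sets of this form.

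View $\tau$ as a binary tree, and select the leftmost occurrence of each nonvariable subterm. The parent of a selected position is selected. Let $\Pi$ consist of the root and the children of all selected positions. It is a full binary tree with at most $t$ internal nodes, so $|\Pi|\le2t+1$ and there are at most $4^{t+1}$ possibilities for $\Pi$.

For a term $\sigma$ having all positions of $\Pi$, let $\sim_\sigma$ relate two positions of $\Pi$ if $\sigma$ has equal subterms there. Then $\sigma$ is an instance of $\tau$ iff $\sim_\sigma$ is defined and contains $\sim_\tau$. Necessity is clear. For sufficiency, map each variable of $\tau$ to the subterm of $\sigma$ at any of that variable's positions in $\Pi$. Induction on the subterms of $\tau$, using their selected occurrences, shows that this substitution gives agreement at every position of $\Pi$, including the root.

Let $\sim_S$ be the intersection of the relations $\sim_{\sigma_i}$ for $i\in S$. It contains $\sim_\tau$. Therefore $i\in S$ iff $\sim_{\sigma_i}$ is defined and contains $\sim_S$. A strictly decreasing chain of equivalence relations on $\Pi$ has at most $2t+1$ members, so $\sim_S$ is the intersection of at most $2t+1$ of the relations $\sim_{\sigma_i}$. Thus $\Pi$ and at most $2t+1$ indices determine $S$. For $d\ge2t+1$ we obtain

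$$2^d-2\le4^{t+1}\left(\frac{ed}{2t+1}\right)^{2t+1},$$

which forces $d=O(t)$. □

## 6. The VC dimension for the remaining signatures

By Lemmas 3 and 4, two facts suffice for each remaining signature. We need $\log N\le(1+o(1))\Lambda$, and for every $\varepsilon>0$ we need codes of length $(1-\varepsilon)\Lambda$ and width $o(\Lambda)$. Our codes will consist of goal clauses, so Lemma 1 covers both models at once.

### 6.1. Function free signatures

Without function symbols, the variables have to be held in place by literals. We do this with a small set of atoms that stays rigid when almost all other atoms are added.

**LEMMA 13.** *Let $b=0$ and $a\ge2$. Then $\log N\le(1+o(1))\Lambda$. For every $\varepsilon>0$ and large $\min(t,l)$, both models have codes of length at least $(1-\varepsilon)\Lambda$ and width $o(\Lambda)$, whose examples have $O(t)$ objects or terms.*

*Proof.* After renaming, the terms of every clause lie in one fixed set of size $\min(t,al)+O(1)$. If $l\ge t$, the upper bound follows from (3). If $l<t$, then (1) and (3) give $\log N\le(a-1)l\log l+O(l)$, while $\Lambda\ge(a-1)l\log l$.

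For the code, put $s=\min(t,l/\log l)$. We have $\eta(ps^a,l)\ge(1-o(1))\Lambda$. This is immediate if $s=t$. Otherwise (1) gives $\eta(ps^a,l)\ge(a-1)l\log l-O(l\log\log l)$ and $\Lambda\le(a-1)l\log l+O(l)$.

Let $r$ be the largest integer with $r^2+2r\le s$. Use variables $z_1,\dots,z_{2r}$, and $x_{ij}$ for $i,j\in[r]$, where $i$ is called the *row* of $x_{ij}$. Write $E(u,v)$ for $P(u,v,\dots,v)$, and regard it as an edge. Define

$$Z=\{E(z_i,z_j)\mid1\le i<j\le2r\}\ \cup\ \{E(z_{r+i},x_{ij}),\ E(x_{ij},z_j)\mid i,j\in[r]\}.$$

Let $X$ consist of all atoms of arity $a$ whose arguments are variables $x_{ij}$ from pairwise different rows. Then $|Z|\le4s=o(l)$ and $|X|=(1-o(1))ps^a$.

We claim that the identity is the only substitution mapping $Z$ into $Z\cup X$. The graph of $Z\cup X$ has no loops, so $z_1,\dots,z_{2r}$ map to $2r$ distinct, pairwise adjacent vertices. A clique containing some $x_{ij}$ has at most one vertex from each row and at most two of the $z$'s. Its size is thus at most $r+2<2r$. Hence the $z$'s are permuted, and the directions of their edges force each to be fixed.

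The image $v$ of $x_{ij}$ now satisfies $E(z_{r+i},v)$ and $E(v,z_j)$. It cannot be some $z_h$, since that would require $r+i<h<j$. So $v=x_{ij}$, which proves the claim.

Apply Lemma 5 to $X$ and $l-|Z|$, and put $B_w=Z\cup X(w)$. The length is at least $(1-\varepsilon-o(1))\Lambda$, and the width is $O(\log s)=o(\Lambda)$. For a probe, let $D$ be the union of variable-disjoint copies of $Z\cup Y$, over the sets $Y$ in its list. Since $Z$ is connected, a substitution mapping $B_w$ into $D$ uses a single copy. By the claim, one exists iff $X(w)\subseteq Y$ for a listed $Y$. Apply Lemma 1 and rescale $\varepsilon$. □

### 6.2. Unary function symbols

Let $b=1$. The terms of a clause form a forest. Its roots are variables and constants, and the children of a term $s$ are the terms $f(s)$. Each leaf is an argument of a literal, so there are at most $al$ leaves.

Here we use the standard passage from dual shattering to shattering (Assouad, 1983). The resulting examples may be exponentially large.

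**LEMMA 14.** *Let $\mathcal B$ be a nonempty family of antecedents built from one variable $x$, unary function symbols and predicates of positive arity. Suppose they all have exactly $t$ terms and the same number of atoms, at most $l$. Then both models have a code of length $\lfloor\log|\mathcal B|\rfloor$ and width at most 1.*

*Proof.* Suppose $B\theta\subseteq B'$ with $B,B'\in\mathcal B$. The substitution is injective on terms, so it maps the $t$ terms of $B$ onto those of $B'$. In particular $x$ is an image, which forces $x\theta=x$. Thus $B\subseteq B'$, and so $B=B'$.

Use fields of one bit, and assign distinct members $B_w$ of $\mathcal B$ to the words. For a probe, let $D$ be a union of variable-disjoint copies of all $B_w$ such that $w$ passes. If a member of $\mathcal B$ maps into $D$, it maps into the single copy that contains the image of $x$. So $B_w$ maps into $D$ iff $w$ passes, and Lemma 1 applies. □

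**LEMMA 15.** *Let $b=1$, and $a\ge2$ or $k=1$. Then $\log N\le(1+o(1))\Lambda$, and some family as in Lemma 14 has $\log|\mathcal B|\ge(1-o(1))\Lambda$.*

*Proof.* For the family, choose any of the $k^{t-1}$ terms $s$ obtained by applying $t-1$ function symbols to $x$. Take $P(s,\dots,s)$ together with exactly $\min(l-1,\lfloor n/2\rfloor)$ of the other $n=pt^a-1$ atoms of arity $a$ over the subterms of $s$. The required size follows from (2).

For the upper bound, first let $k=1$, so that the forest consists of paths. Up to renaming, it is determined by a partition of an integer at most $t$ and by the lengths of the paths rooted at constants. By the classical bound on integer partitions, there are $2^{O(\sqrt t)}$ forests. If $l\ge t^{2/3}$, then $\sqrt t=o(\Lambda)$ and (3) suffices.

If $l<t^{2/3}$, name the variables $x_1,x_2,\dots$ by decreasing path length. The path of $x_j$ has at most $t/j$ terms, so all terms lie in one fixed set of size $O(t\log t)$. By (1) and (3),

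$$\log N\le l\log(pt^a/l)+O(l\log\log t+\log t).$$

This is at most $(1+o(1))\Lambda$, since $\Lambda\ge l\log(pt^a/l)\ge\frac13l\log t$.

Now let $k\ge2$ and $a\ge2$. If $l\ge t/\sqrt{\log t}$, then $\Lambda\ge t\sqrt{\log t}$ by (1), and Lemma 2 suffices. Otherwise the forest has $o(t)$ leaves, and hence $o(t)$ roots and branching nodes. List its nodes in preorder, recording for each the set of symbols leading to its children. Record also whether each root is a variable, or which constant it is. All but $o(t)$ of the recorded sets are singletons, so there are at most $k^t2^{o(t)}$ forests. Again (3) completes the count. □

In the last case, branching forests affect the leading constant. We use the standard facts that, over a fixed alphabet, sequences of length $t$ have polynomially many empirical distributions $\mu$, and each belongs to $2^{t\,\mathrm{Ent}(\mu)-O(\log t)}$ sequences (Cover and Thomas, 2006).

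**LEMMA 16.** *The conclusions of Lemma 15 also hold when $a=b=1$ and $k\ge2$.*

*Proof.* Suppose two trees of a clause have variable roots, do not meet the consequent, and agree up to renaming, including their atoms. Deleting one gives an equivalent clause. After all such deletions, the number of trees of any fixed size is bounded, so there are $o(t)$ trees.

Give each term the type $(F,Q)$, where $F$ lists the symbols leading to its children and $Q$ lists the predicates applied to it. List the types in preorder, and pad the list to length $t$ with a type $(\{f\},\emptyset)$. This sequence determines the clause up to $2^{o(t)}$ choices, which specify the original length, the roots, the consequent, whether it also occurs in the antecedent, and the atoms of arity zero.

The empirical distribution of the sequence has $\mathbb E|F|=1-o(1)$ and $\mathbb E|Q|\le l/t$. By compactness and the continuity of $\gamma$, its entropy is at most $\gamma(l/t)+o(1)$, uniformly in $l$. Hence $\log N\le\Lambda+o(t)$, and $\Lambda\ge t\log k\ge t$.

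For the family, let $\kappa$ be a large constant and let $\mu$ attain $\gamma((l-\kappa)/t)$. Take $\lfloor(t-\kappa)\mu(F,Q)\rfloor$ copies of each type. The sum of $|F|-1$ over these copies is bounded in absolute value, independently of $\kappa$. Add a bounded number of copies of $(\emptyset,\{P\})$, or of $(\{f,f'\},\emptyset)$ with $f\ne f'$, to make the sum $-1$. Then pad with $(\{f\},\emptyset)$ to obtain exactly $t$ types. For large $\kappa$ this is possible, and the sum of $|Q|$ is at most $l$. The resulting multiset has $2^{\Lambda-o(t)}$ orderings.

Every ordering has a cyclic shift in which all proper partial sums of $|F|-1$ are nonnegative: start just after the first minimum of the partial sums. This is the cycle lemma of Dvoretzky and Motzkin (1947). Such a sequence is the preorder list of a tree, so at least a fraction $1/t$ of the orderings describe trees.

Root these trees at $x$. Each leaf carries a predicate, so they give distinct antecedents with exactly $t$ terms and equally many atoms. □

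### 6.3. All signatures

Theorems 7 and 10, together with Lemmas 3, 4 and 13–16, prove the main result.

**THEOREM 17.** *Fix a finite signature with $a\ge2$, or with $a=1$ and $b\ge1$, and let $\Lambda$ be as in Definition 2. For every $\varepsilon>0$ there is $t_0$ with the following property. Let $t\ge t_0$ and $l\ge1$, with $l\ge t_0$ if $b\le1$, and let $1\le c\le2^\Lambda$. Then, in learning from interpretations and in learning from entailment,*

$$c\big((1-\varepsilon)\Lambda-\log c\big)\ \le\ VCDim(\mathcal H^{\le c,t,l})\ \le\ \log|\mathcal H^{\le c,t,l}|\ \le\ c\big((1+\varepsilon)\Lambda-\log c\big).$$

*In particular, if $\log c\le(1-\beta)\Lambda$ for a fixed $\beta>0$, both middle quantities are $(1+o(1))\,c(\Lambda-\log c)$.*

*Remark 1.* For $c>2^\Lambda$ the dimension is $2^{(1+o(1))\Lambda}$. The lower bound follows from monotonicity in $c$, and the upper bound from $|\mathcal H^{\le c,t,l}|\le2^N$.

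Three general results translate this into bounds on learning. Let $\mathcal C$ be a finite class of VC dimension $d\ge2$.

- The optimal PAC sample size, for small error $\epsilon$ and failure probability $\delta$, is $\Theta((d+\log(1/\delta))/\epsilon)$ (Ehrenfeucht et al., 1989; Hanneke, 2016).
- The optimal mistake bound lies between $d$ and $\log|\mathcal C|$ (Littlestone, 1988).
- Exact learning requires $\Omega(d)$ membership and equivalence queries (Maass and Turán, 1992).

These statements allow arbitrary hypotheses and unbounded computation.

**COROLLARY 18.** *In the setting of Theorem 17, let $\log c\le(1-\beta)\Lambda$ for a fixed $\beta>0$, and put $d^*=c(\Lambda-\log c)$. In both models, $\mathcal H^{\le c,t,l}$ has PAC sample complexity $\Theta((d^*+\log(1/\delta))/\epsilon)$ and optimal mistake bound $(1+o(1))d^*$. Learning it exactly requires $\Omega(d^*)$ membership and equivalence queries.*

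## 7. Conclusions and future work

Asymptotically, every bit needed to specify a first order Horn expression contributes to the VC dimension. The factor $\log t$ in the cost of terms is therefore necessary, while the corresponding factor for literals decreases as clauses become dense. When $b\ne1$, any fixed fraction less than one of the asymptotic value in Theorem 17 is already attained on interpretations with $O(t)$ objects, or on clauses with polynomially many terms.

Several questions remain. For range restricted and constrained expressions under entailment, with $b\ge2$ and $l\ge3$, we have the order of the dimension when $c\ge2$, but its leading constant only when $c\to\infty$. Proposition 12 shows that the cases $c=1$ and $l=2$ can behave differently, and we have not characterized them. We have not determined the best example size for unary function symbols. Finally, when $\log c\ge(1-o(1))\Lambda$, our results determine only the logarithm of the dimension, and a finer estimate would require control of the lower order terms.
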